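# Exact Elicitation of Risk Attitudes in Sequential Decision Making Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how many policies of a decision tree can be optimal when the Decision Maker's utility is known up to one nonlinear parameter, such as a coefficient of risk aversion. We first prove that, over any fixed bounded range of this coefficient, the optimal policy of a tree with $n$ leaves changes only $n^{O(1)}$ times. Known methods give $n^{O(\log n)}$. The result follows from a general bound: a formula of height $h$ made of maxima and linear combinations, whose inputs are univariate polynomials of degree $K$ or analytic functions of comparable growth, has $K^{O(1)}2^{O(h)}$ pieces rather than $K^{O(h)}$. We then derive an elicitation procedure that returns an exactly optimal policy after $O(\log n)$ standard gamble queries, which is the best possible order.

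## 1 Introduction

Incremental elicitation rests on the observation that a decision can often be settled with little knowledge of the preferences of the Decision Maker (DM), see e.g., [Chajewska *et al.*, 2000; Wang and Boutilier, 2003]. How little depends on the number of solutions that are optimal for some admissible utility. This number determines whether the candidates can be listed, and its logarithm limits how fast any questionnaire can separate them.

Benabbou and Perny [2017] study these questions in decision trees. They observe that exponentially many lotteries may be possibly optimal. They therefore interleave queries with backward induction, and obtain a $\delta$-optimal policy after $O(n\log(n/\delta))$ queries in a tree of size $n$. Their admissible utilities form a convex polyhedron. In practice, however, attitudes towards risk are often described by a nonlinear family, such as exponential or power utilities. Although such a family has a single parameter, its linear span contains every utility function on the outcomes of the tree. The aim of this paper is to show that it nevertheless leaves only polynomially many policies to consider.

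We consider a decision tree $T$ with decision nodes, chance nodes and $n\ge2$ leaves carrying outcomes in $[0,1]$. A policy selects a branch at each decision node that it reaches. It induces a lottery $\ell=(x_1,p_1;\dots;x_m,p_m)$, whose value is $f(\ell,u)=\sum_i p_iu(x_i)$. The DM's utility belongs to a family $(u_\theta)_{\theta\in\Theta}$, where $\Theta$ is an interval of length $|\Theta|>0$. The leading example is constant absolute risk aversion (CARA) [Pratt, 1964]:
$$u_\theta(x)=\frac{1-e^{-\theta x}}{1-e^{-\theta}},\qquad u_0(x)=x.$$
Following Marthe *et al.* [2025], a *front* is a partition of $\Theta$ into intervals, each labelled by a policy that is optimal throughout that interval. For CARA, a front contains all possibly optimal lotteries, except for those that are optimal only through a tie at finitely many values of $\theta$.

The size of fronts has been studied in parametric optimization. It is $O(n)$ when utilities are affine in $\theta$ [Correa *et al.*, 2017; Eppstein, 2018]. For shortest paths with weights of degree $K$, Gajjar and Radhakrishnan [2019] obtain $n^{\log n+(\alpha(n)+O(1))^K}$, where $\alpha$ is the inverse Ackermann function. For CARA, Marthe *et al.* [2025] compute fronts of Markov decision processes at a cost governed by their size, on which they prove an exponential upper bound. In a tree, one can do better by balancing it and multiplying, level after level, by the number of crossings between two policies. This gives $n^{O(\log K)}$ for degree $K\ge 2$ and $n^{O(\log n)}$ for CARA, even on a short interval. We know of no better worst-case bound.

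In the first part of the paper, we show that the cost of these crossings is paid once, and not at every level. We introduce a counting principle for formulas (Section 2) and verify its hypotheses for analytic inputs (Section 3). This yields our main results, Propositions 9 and 10. The second part is devoted to exact elicitation and to families with several parameters (Section 4).

## 2 Counting Possibly Optimal Policies

The following example shows that the problem cannot be handled by enclosing the family in a polyhedron.

**Example 1.** *Let $0<x_1<\dots<x_m<1$. A chance node selects one of $m$ decision nodes uniformly. The $j$-th offers either $x_j$ for sure or the gamble $(1,\lambda_j;0,1-\lambda_j)$. For CARA, $u_\theta(x_j)$ strictly increases with $\theta$, so there is a front of size at most $m+1$. Distinct exponentials are linearly independent, so the curve $(u_\theta(x_j))_j$, $\theta\in\Theta$, lies in no affine hyperplane. Choose $(\lambda_j)_j$ in the interior of its convex hull. Then each of the $2^m$ policies is uniquely optimal for some convex combination of the utilities $u_\theta$.*

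We therefore work directly on the parameter line. An *interval of* a set $X\subseteq\mathbb R$ is the intersection of $X$ with a real interval, possibly a single point.

**Definition 1.** *A formula $G$ of height $h$ is a perfect binary tree of depth $h$ whose leaves are real functions on $X$. Each internal node computes, from the functions $g,g'$ of its children, either $\max(g,g')$ or a linear combination of $g$ and $g'$ with constant coefficients. The state of $G$ at $\theta$ is the list of the signs ($-$, $0$ or $+$) of $g(\theta)-g'(\theta)$ at the max nodes. We write $N(G)$ for the least size of a partition of $X$ into intervals of constant state.*

Two simple facts will be used. The common refinement of several partitions into intervals has at most the sum of their sizes. Moreover, where the state of a formula is constant, its root is a fixed linear combination of its nodes at any given depth.

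The next statement is the classical balancing argument of Brent [1974]. The *weighted utility* of a leaf $x$ is $u_\theta(x)$ times the product of the probabilities on its path.

**Proposition 1** (Balancing). *There is a formula of height $O(\log n)$, whose leaves are weighted utilities of $T$ or zero, and whose state at $\theta$ determines a policy that is optimal at $\theta$.*

*Proof.* With weighted utilities, chance nodes become sums and decision nodes become maxima. Make all nodes binary, and choose a subtree $T_1$ having between $n/3$ and $2n/3$ leaves. Obtain $T_2$ from $T$ by deleting $T_1$ and, at each max node above $T_1$, the branch that does not lead to $T_1$. Obtain $T_3$ from $T$ by deleting, at the lowest max node above $T_1$, the branch that leads to $T_1$.

A policy reaching $T_1$ is a pair of policies of $T_1$ and $T_2$. The other policies are those of $T_3$. Hence the optimal values satisfy $V=\max(V_1+V_2,V_3)$, where absent terms are omitted. Each $T_i$ has at most $2n/3$ leaves, so recursion gives height $O(\log n)$. Adding zeros makes the formula perfect. Following its winning branches, with ties broken to the left, gives an optimal policy. □

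The top $s$ levels of a formula see only $2^s$ functions. On most intervals, these functions should oscillate no more than their number allows, however complicated the leaves are. We formalize this idea as follows.

**Definition 2.** *A grading is a property "$E$ has grade $K$ on $X$", where $E$ is a vector space of functions and $K\ge2$. It must be preserved on passing to a subspace of $E$, an interval of $X$, or a larger $K$. It is reducible if there is a constant $c\ge1$ such that, whenever $E$ has grade $K$ on $X$:*

*(R1) for every $g\in E$, $X$ splits into at most $K^c$ intervals on each of which $g$ has constant sign;*

*(R2) for every formula $G$ of height $s\ge1$ with leaves in $E$, $X$ splits into at most $(2^sK)^c$ intervals, on each of which either the state of $G$ is constant or the span of its leaves has grade $2^{cs}$.*

Applying (R2) at every level would be too expensive. We apply it only at depths $1,2,4,8,\dots$, so that the exponents of the losses form a geometric series.

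**Proposition 2** (Counting principle). *For every reducible grading, there is a constant $C$ such that $N(G)\le K^cC^h$ for all formulas $G$ of height $h$ with leaves in a space of grade $K$.*

*Proof.* Fix $E$ of grade $K$ on $X$. Let $N_h$ be the supremum of $N(G)$ over formulas of height $h$ with leaves in $E$, so that $N_0=1$. Consider such a formula with $h\ge1$. Let $J=\lceil\log_2h\rceil$, $s_j=2^j$ for $0\le j<J$, and $s_J=h$. Then $s_{j+1}\le2s_j$. Let $G_j$ be the top part of $G$, whose leaves are the functions computed at depth $s_j$.

Let $p_j$ be the least size of a partition of $X$ into intervals on each of which either the state of $G_j$ is constant or the span of its leaves has grade $2^{cs_j}$. By (R2), $p_J\le(2^hK)^c$.

For $j<J$, refine the partition for $j+1$ so that all subformulas rooted at depth $s_j$ have constant state. This gives at most $p_{j+1}+2^{s_j}N_{h-s_j}$ intervals. Where $G_{j+1}$ has constant state, so does $G_j$. On each other interval, the leaves of $G_j$ are fixed linear combinations of those of $G_{j+1}$. They therefore lie in a space of grade $2^{2cs_j}$, and (R2) applies to $G_j$. With $B=2^{2c^2+c+1}$, we obtain
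$$p_j\le B^{s_j}\,(p_{j+1}+N_{h-s_j}).$$
Since $s_0+\dots+s_j<2s_j$ for $j<J$, it follows that
$$p_0\le\sum_{j<J}B^{2s_j}N_{h-s_j}+B^{2h}(2^hK)^c.$$
Applying (R1) to the comparison at the root gives $N(G)\le2N_{h-1}+2^{c^2}p_0$. Hence, for some $M$ depending only on $c$,
$$N_h\le\sum_{s=1}^hM^sN_{h-s}+M^hK^c.$$
Induction yields $N_h\le K^c(4M)^h$, because $\sum_{s\ge1}4^{-s}+4^{-h}<1$. □

## 3 Bounding Oscillations

We use Proposition 2 twice. The first application concerns functions with widely separated growth rates. It is then used to prove (R2) for analytic functions.

**Lacunary functions.** In this paragraph, $X$ is a set of reals indexed increasingly by consecutive integers. Positive functions $\varphi_1,\dots,\varphi_k$ on $X$ are *$q$-lacunary* if each ratio $\varphi_{a+1}/\varphi_a$ is multiplied by at least $q$ from each point of $X$ to the next. The following result uses the familiar device of a basis of maximal volume.

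**Proposition 3.** *Let $\varphi_1,\dots,\varphi_k$ be $q$-lacunary with $q>k^2$, and let $V\ne0$ be a subspace of $\mathbb R^k$. Then $X$ splits into at most $k^2$ intervals with the following property. For each of them, there are a set $S\subseteq\{1,\dots,k\}$ and a basis $(v^b)_{b\in S}$ of $V$, with $v^b_b=1$, such that*
$$|v^b_a|\,\varphi_a(\theta)\le\varphi_b(\theta)/q\qquad(a\ne b)$$
*at all points of the interval other than its first and last.*

*Proof.* Let $r=\dim V$, and write a basis of $V$ as the rows of a matrix. For each $\theta$, choose a set $S(\theta)$ of $r$ columns maximizing the absolute value of the corresponding minor times $\prod_{b\in S(\theta)}\varphi_b(\theta)$. Let $(v^b)$ be the basis whose restriction to these columns is the identity matrix. Cramer's rule gives
$$|v^b_a|\,\varphi_a(\theta)\le\varphi_b(\theta).\tag{1}$$
Consequently, every $v\in V$ satisfies
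$$\max_a|v_a|\varphi_a(\theta)\le k\max_{b\in S(\theta)}|v_b|\varphi_b(\theta).\tag{2}$$

We claim that $|S(\theta')\cap[1,t]|\le|S(\theta)\cap[1,t]|$ for all $\theta<\theta'$ and all $t$. Otherwise, some nonzero $v\in V$ vanishes on both $S(\theta)\cap[1,t]$ and $S(\theta')\cap[t+1,k]$, since these are fewer than $r$ conditions. Let $L$ and $H$ be the maxima of $|v_a|\varphi_a$ over $a\le t$ and over $a>t$, respectively. By (2), $L(\theta)\le kH(\theta)$ and $H(\theta')\le kL(\theta')$. In particular, $L$ and $H$ are positive. But $H/L$ is multiplied by at least $q$ from $\theta$ to $\theta'$. This gives $q\le k^2$, a contradiction.

Thus the sum of the elements of $S(\theta)$ increases whenever this set changes. Hence $S(\theta)$ is constant on each of at most $k^2$ intervals. At an inner point of such an interval, apply (1) at the next point if $a>b$, and at the previous point if $a<b$. This gains the factor $q$. □

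We say that $E$ has *lacunary grade* $K$ if, for some $K'\in[2,K]$, it lies in the span of at most $K'$ functions that are $4K'^2$-lacunary.

**Proposition 4.** *A formula $G$ of height $h$ with leaves in a space of lacunary grade $K$ satisfies $N(G)\le K^{O(1)}2^{O(h)}$.*

*Proof.* By Proposition 2, it suffices to show that this grading is reducible. Take $R$ functions of $E$, not all zero. Apply Proposition 3 to the span of their coefficient vectors, with $q=4K'^2$. Isolating first and last points gives at most $3K^2$ intervals. On those that are not single points, our functions lie in the span of at most $R$ functions
$$g_b=\varphi_b(1+e_b),\qquad|e_b|\le K'/q\le1/8.$$
The case $R=1$ proves (R1). Now let $R=2^s$. The $g_b$ are $q/2$-lacunary, since $(7/9)^2>1/2$. If $R\le K'/2$, their span has grade $R$. If $R>K'/2$, then $K'\le R^2$ and $E$ already has grade $R^2$. This proves (R2). □

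**Analytic functions.** Let $\mathbb D(t,\rho)$ be the closed complex disc with center $t$ and radius $\rho$. Let $\|g\|_{t,\rho}$ be the maximum of $|g|$ on this disc.

**Definition 3.** *A space $E$ has analytic grade $K$ on a real interval $X$ if there is an interval $[t-\rho,t+\rho]\supseteq X$ such that every $g\in E$ extends holomorphically to a neighborhood of $\mathbb D(t,9\rho)$ and satisfies $\|g\|_{t,9\rho}\le e^K\|g\|_{t,\rho}$.*

This is the growth condition of Bernstein classes [Roytwarf and Yomdin, 1997]. Polynomials of degree at most $K\ge1$ have analytic grade $3K$ on every bounded interval, since they satisfy $\|g\|_{t,9\rho}\le9^K\|g\|_{t,\rho}$.

Single points are trivial for (R1) and (R2), so we assume that $X$ has positive length. After an affine change of variable, we may take $t=0$ and $\rho=1/2$. We then call the space *normalized*. In that case,
$$\|g\|_{\theta_0,4}\le e^K\|g\|_{\theta_0,1}\qquad\text{for all }\theta_0\in[-\tfrac12,\tfrac12].\tag{3}$$
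From now on, we put $k=\lceil2K\rceil\ge4$.

**Proposition 5** (Monomial bases). *Let $F\ne0$ be normalized of analytic grade $K$. Let $q>k^2$, $\theta_0\in[-\frac12,\frac12]$ and $z=\theta-\theta_0$. Then $\dim F\le k$. Moreover, all but at most $4k^2$ of the complex rings $q^{-i-1}\le|z|\le q^{-i}$, $i\ge0$, can be grouped into at most $k^2$ runs of consecutive rings, on each of which $F$ has a basis*
$$g_b=z^b(1+e_b(z)),\qquad|e_b|\le3k/q,\qquad b\in S\subseteq\{0,\dots,k-1\}.$$

*Proof.* Write $g=\sum_av_az^a\in F$. By (3) and Cauchy's inequality, $|v_a|\le2^{-a}\|g\|_{\theta_0,1}$ for $a\ge k$. Thus $\sum_{a\ge k}|v_a|\le\frac18\sum_{a}|v_a|$, which implies
$$\sum_{a\ge k}|v_a|\tau^a\le\tau\sum_{a<k}|v_a|\tau^a\qquad(0<\tau\le1).\tag{4}$$
In particular, $g\mapsto(v_0,\dots,v_{k-1})$ is injective on $F$. Apply Proposition 3 to its image, with the functions $\tau^a$ on the points $\tau=q^{-i}$. Discard every ring having a boundary radius that is the first or last point of one of the resulting intervals. This discards at most $4k^2$ rings, including the outermost one.

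On a remaining ring, $|v^b_a||z|^{a-b}\le1/q$ holds for $a<k$, $a\ne b$, on both boundary circles, and hence throughout. Also $|z|\le1/q$. By (4), $|e_b|\le k/q+(1+k/q)/q\le3k/q$. □

The *Wronskian* $W(g_1,\dots,g_r)$ is the determinant of the matrix $(g_i^{(j)})$, $1\le i\le r$, $0\le j<r$. A change of basis multiplies it by a nonzero constant. Wronskians are a classical tool for counting zeros, see e.g., [Voorhoeve and van der Poorten, 1975; Koiran *et al.*, 2015]. We need polynomial control of the Wronskian of an arbitrary subspace, whereas the general real-variable bound of Saldanha *et al.* [2021] is exponential in the dimension.

We use Landau's lemma [Titchmarsh, 1986, §3.9, Lemma α]. Suppose that $W$ is holomorphic and $|W|<e^L|W(\tau)|$ on $\mathbb D(\tau,3)$, where $L>1$. Then, on $\mathbb D(\tau,3/4)$,
$$\frac{W'(z)}{W(z)}=\sum_\zeta\frac1{z-\zeta}+O(L),$$
where $\zeta$ ranges over the zeros in $\mathbb D(\tau,3/2)$, with multiplicity. By Jensen's formula, there are $O(L)$ such zeros.

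**Proposition 6.** *Let $W$ be the Wronskian of a basis of a nonzero normalized space of analytic grade $K$. There is a set $Z$ of at most $K^{O(1)}$ complex points such that, for $z\in\mathbb D(0,5/8)\setminus Z$, we have $W(z)\neq0$ and*
$$|W'(z)/W(z)|\le K^{O(1)}\bigl(1+1/\operatorname{dist}(z,Z)\bigr).$$

*Proof.* Apply Proposition 5 with $\theta_0=0$ and $q=2^{k^4}$. Some ring of index $i\in[1,4k^2+1]$ is retained. We compute $W$ in its basis $(g_b)$. Let $\tau=q^{-i}/2$. Then $\tau<1/8$, $\log(1/\tau)=K^{O(1)}$, and $\mathbb D(\tau,\tau/2)$ lies in the ring.

By Cauchy's inequality on this disc, for $0\le j<|S|$,
$$\bigl|\tau^{j-b}g_b^{(j)}(\tau)-b(b-1)\cdots(b-j+1)\bigr|\le k!\,3^k\cdot3k/q.$$
The falling factorials are at most $k!$, and their determinant is a Vandermonde determinant, hence a nonzero integer. The errors change this determinant by at most $k!\,k\,(2\cdot k!)^{k-1}\cdot k!\,3^k\cdot3k/q<1/2$. Therefore $|W(\tau)|\ge\tau^{k^2}/2$.

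On the other hand, Cauchy's inequality on $|z|=\tau$ bounds the first $k$ Taylor coefficients of $g_b$ by $2\tau^{-k}$. By (4) and (3), $\|g_b\|_{0,4}\le4ke^K\tau^{-k}$. Bounding derivatives by Cauchy's inequality gives $\|W\|_{0,7/2}\le\exp(K^{O(1)})$. Landau's lemma now applies with $L=K^{O(1)}$. □

Where the Wronskians are nearly constant, the grade depends only on the dimension. This follows from the factorization used by Pólya [1922].

**Proposition 7.** *Let $g_1,\dots,g_r$ be holomorphic near $\mathbb D(t,9\rho)$ and real on the real axis, and let $W_j=W(g_1,\dots,g_j)$. Suppose that $W_j\ne0$ and $|W_j'/W_j|\le1/(9\rho)$ on this disc, for all $j$. Then the span of $g_1,\dots,g_r$ has analytic grade $11r^2$ on $[t-\rho,t+\rho]$.*

*Proof.* Take $t=0$ and $\rho=1$, set $W_0=1$, and scale the $g_j$ so that $W_j(0)=1$. Then $1/e\le|W_j|\le e$ on the disc. For $g$ in the span, put $\psi_j=W(g_1,\dots,g_{j-1},g)/W_j$. Then $g=W_1\psi_1$ and $\psi_r$ is constant. Jacobi's identity for Wronskians gives
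$$\psi_j'=\omega_j\psi_{j+1},\qquad\omega_j=W_{j-1}W_{j+1}/W_j^2,\qquad e^{-4}\le|\omega_j|\le e^4.$$
Suppose that $\|g\|_{0,1}=1$. Cauchy's inequality gives, by induction, $|\psi_j|\le e(e^4r)^{j-1}$ on $\mathbb D(0,1-(j-1)/r)$. Integration gives $\|\psi_j\|_{0,9}\le|\psi_j(0)|+9e^4\|\psi_{j+1}\|_{0,9}$. Hence $\|g\|_{0,9}\le e^2r(9e^8r)^{r-1}\le e^{11r^2}$. □

One difficulty remains. The intervals supplied by Proposition 7 shrink near a zero of a Wronskian, so infinitely many may be needed. Proposition 4 shows that the formula changes state at only a few of these scales.

**Proposition 8.** *The analytic grading is reducible.*

*Proof.* Let $E$ be normalized of grade $K$ on $X$.

*On (R1).* For $g\ne0$, let $z_1$ maximize $|g|$ on $\mathbb D(0,1/2)$. Then $|g|\le e^K|g(z_1)|$ on $\mathbb D(z_1,4)$. By Jensen's formula, $g$ has at most $K$ zeros in $\mathbb D(z_1,1)$, which contains $X$. Thus $2K+1$ intervals suffice.

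*On (R2).* Let $G$ have height $s$, and let $F$ be the span of its leaves. We may assume that $F\ne0$. Choose a basis $g_1,\dots,g_r$, where $r\le\min(2^s,k)$, and apply Proposition 6 to each $W_j=W(g_1,\dots,g_j)$. Replace every exceptional point by its nearest point in $[-\frac12,\frac12]$, which does not increase its distance to any point of $X$. Add the point $0$, and call the resulting set $Z$. Then $|Z|\le K^{O(1)}$.

Write $d(\theta)=\operatorname{dist}(\theta,Z)\le1/2$. There is $P=K^{O(1)}$, $P\ge8$, such that $|W_j'/W_j|\le P/d(\theta)$ on $\mathbb D(\theta,d(\theta)/8)$ for all $\theta\in X\setminus Z$ and all $j$. By Proposition 7,
$$F\text{ has grade }11\cdot4^s\text{ on }\Bigl[\theta-\frac{d(\theta)}{9P},\ \theta+\frac{d(\theta)}{9P}\Bigr].\tag{5}$$

Isolate the points of $Z$, and cut $X$ at the midpoints between consecutive ones. This leaves at most $2|Z|$ further intervals. Each such interval $Y$ lies on one side of a point $\theta_0\in Z$, with $d(\theta)=|\theta-\theta_0|$ on $Y$. Divide it into *shells*
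$$Y_i=\{\theta\in Y:2^{-i-1}<d(\theta)\le2^{-i}\},\qquad i\ge0.$$
Call $i$ *active* if the state of $G$ is not constant on $Y_i\cup Y_{i+1}$. By (5), each shell splits into $O(P)$ intervals on which $F$ has grade $2^{6s}$. On the union of a sequence of consecutive inactive shells, the state is constant. It therefore suffices to show that at most $(2^sK)^{O(1)}$ indices are active.

Let $q=2^l$ be the least power of two with $q\ge8k^2$, and apply Proposition 5 at $\theta_0$. For all but $O(k^2l)$ indices $i$, the set $Y_i\cup Y_{i+1}$ lies in a single run of rings. Fix a run, with basis $g_b=z^b(1+e_b)$ and $|e_b|\le1/8$. Take any finite list of active indices belonging to this run, in increasing order, and keep every $(l+2)$-th one, starting with the first.

Each kept set $Y_i\cup Y_{i+1}$ exhibits at least two states. We can therefore choose one point in each, so that consecutive chosen points have different states. The values of $d$ at consecutive chosen points differ by a factor of at least $q$. On these points, ordered by $d$, each $g_b$ has constant sign and the functions $|g_b|$ are $q/2$-lacunary. Hence $F$ has lacunary grade $k$ there.

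By Proposition 4, there are at most $k^{O(1)}2^{O(s)}$ chosen points. Multiplying by $l+2$ and summing over at most $k^2$ runs gives the required bound. □

Propositions 2 and 8 together give our general result.

**Proposition 9** (Main bound). *There are absolute constants $c$ and $C$ such that every formula $G$ of height $h$, with leaves in a space of analytic grade $K$, satisfies*
$$N(G)\le K^cC^h.$$

Only the constants can be improved. Iterating the usual folding map $g\mapsto2|g|-1$ on a Chebyshev polynomial of degree $K$ produces $K2^{\Omega(h)}$ pieces. We now return to decision trees.

**Proposition 10** (Polynomial fronts). *A decision tree with $n$ leaves has a front of size at most:*

*(i) $(nK)^{O(1)}$, if the functions $\theta\mapsto u_\theta(x)$ at its leaves span a space of analytic grade $K$ on $\Theta$;*

*(ii) $(nK)^{O(1)}$, if its utilities and probabilities are polynomials in $\theta$ of degree at most $K\geq1$, for any interval $\Theta$;*

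*(iii) $\mu\,n^{O(1)}$ for CARA, where $\mu=\min(1+|\Theta|,\Delta)$ and $\Delta\ge1$ is such that distinct outcomes differ by at least $1/\Delta$.*

*All exponents are absolute constants.*

*Proof.* Statement (i) follows from Propositions 1 and 9. In (ii), the weighted utilities have degree at most $nK$. The same propositions give a uniform bound on all bounded subintervals of $\Theta$, and hence on $\Theta$.

For (iii), treat $\theta>0$ and $\theta<0$ separately. Up to a positive affine transformation, the utility is then $-e^{-\theta x}$ or $e^{-\theta x}$, respectively. The Wronskian of distinct exponentials $e^{-\theta x_1},\dots,e^{-\theta x_j}$ is a nonzero multiple of $e^{-\theta(x_1+\dots+x_j)}$, so $|W_j'/W_j|\le n$. By Proposition 7, the leaves have analytic grade $11n^2$ on every interval of length $2/(9n)$. The formula of Proposition 1 therefore has $n^{O(1)}$ pieces on each unit interval. This gives the bound $(1+|\Theta|)n^{O(1)}$.

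Next, let $Y_i$ be the intersection of $[i,i+1)$ with the half-line considered, and define active indices as in Proposition 8. Suitably ordered, the exponentials are $4n^2$-lacunary on any sequence of points spaced at least $\Delta\ln(4n^2)$ apart. Keep every $(\lceil\Delta\ln(4n^2)\rceil+2)$-th active index, and choose points with different consecutive states as before. Proposition 4 shows that at most $\Delta n^{O(1)}$ indices are active. Each contributes $n^{O(1)}$ pieces, and the state is constant on each sequence of consecutive inactive intervals. □

Statement (ii) covers an unknown discount factor or an unknown probability. Statement (iii) also covers power utilities on positive outcomes, since they are CARA utilities of the logarithm of the outcome.

The bound is not specific to decision theory. The proof of (ii) gives $(nK)^{O(1)}$ pieces for shortest paths in series-parallel graphs with $n$ edges and weights of degree $K$. Likewise, a ReLU network of width $w\ge2$ and depth $L$ unfolds into a formula of height $O(L\log w)$. When its inputs are univariate polynomials of degree $K$, it has $K^{O(1)}w^{O(L)}$ pieces.

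## 4 Exact Elicitation in Decision Trees

We now assume that the DM has a CARA utility. Since fronts are small, backward induction can maintain them at every node. As in [Benabbou and Perny, 2017], the DM only compares a sure outcome with a gamble on the two extreme outcomes. The value $u_\theta(1/2)=1/(1+e^{-\theta/2})$ strictly increases with $\theta$, so one such query compares her parameter with any chosen threshold. In Algorithm 1, fronts are stored as closed intervals of positive length that share their endpoints. This is legitimate by continuity.

**Algorithm 1: Backward induction on fronts.**

```
Input: a binary decision tree T; an interval Θ
1  Give each leaf the front consisting of Θ alone
2  for each internal node, from the leaves to the root do
3      Overlay the fronts of its two children
4      if it is a chance node then
           combine the two subpolicies on each interval
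5      else cut each interval where the two values cross,
           and keep a better subpolicy on each part
6      Merge adjacent intervals having the same value function
7  while the root has more than one remaining interval do
8      t ← median of the remaining interior endpoints; λ ← u_t(1/2)
9      Ask the DM to compare (1/2, 1) with (1, λ; 0, 1−λ)
10     if she prefers the sure outcome then keep the intervals above t
11     else keep the intervals below t
12 return the policy of the remaining interval
```

**Proposition 11.** *Algorithm 1 returns an exactly optimal policy after at most $\log_2\mu+O(\log n)$ queries. It computes the zeros of at most $\mu n^{O(1)}$ exponential sums. If $\Theta=\mathbb R$, the probabilities are rational and the outcomes are multiples of $1/\Delta$ for an integer $\Delta$, its running time is polynomial in $\Delta$ and in the bit size of $T$.*

*Conversely, for every $\Theta$ and every $m$, there is a tree with $3m$ leaves on which any exact procedure needs at least $\log_2(m+1)$ yes/no queries in the worst case.*

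*Proof.* *On the number of queries.* By induction, each node stores a front of its subtree. After line 6, its intervals are the maximal ones on which the optimal value coincides with the value function of a single policy. Proposition 10 bounds their number by $\mu n^{O(1)}$. Lines 7 to 11 perform a binary search that always retains an interval containing the true parameter.

*On the time complexity.* Each overlay has at most $\mu n^{O(1)}$ intervals, and each of them requires the zeros of at most one exponential sum. For outcomes on a grid, put $y=e^{-\theta/\Delta}$. Then $u_\theta(i/\Delta)$ equals $1+y+\dots+y^{i-1}$, up to a positive factor independent of $i$. Every stored function is the value of an actual subpolicy, so it is represented by a polynomial of degree less than $\Delta$ with coefficients of polynomial bit size. The endpoints are roots of differences of two such polynomials. Such roots can be isolated and compared in polynomial time [Basu *et al.*, 2006].

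*On the lower bound.* In Example 1, take $\lambda_j=u_{\theta_j}(x_j)$ for distinct interior points $\theta_1,\dots,\theta_m$ of $\Theta$. Then $m+1$ policies are each uniquely optimal for some parameter. They require $m+1$ different sequences of answers. □

The one-parameter bound also has a consequence for families with $d$ parameters, provided that a small proportion of parameter values may be neglected.

**Proposition 12.** *Let $u_\theta$ depend continuously on $\theta\in[0,1]^d$. Suppose that the formula of Proposition 1 has at most $N$ pieces on every segment parallel to an axis. For $\beta\in(0,1)$, divide the cube into $M^d$ equal cells, where $M=\lceil dN/\beta\rceil$. One can assign a policy to each cell so that, outside a set of volume at most $\beta$, the policy assigned to the cell of $\theta$ is exactly optimal at $\theta$.*

*Proof.* Draw $\theta$ uniformly in the cube, and $\theta'$ uniformly in its cell. Replace the coordinates of $\theta$ by those of $\theta'$, one at a time. Each intermediate point is uniform in the cube. On a line parallel to an axis, the state is nonconstant in at most $N$ of the $M$ cells. Each replacement therefore changes the state with probability at most $N/M$, and the states at $\theta$ and $\theta'$ differ with probability at most $\beta$. By averaging, some choice of one representative $\theta'$ per cell achieves this bound. Assign to each cell the policy determined by the state of its representative. □

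**Example 2.** *Consider $d$ agents with CARA coefficients $\theta_i\in[0,1]$, whose utilities are added with fixed weights. When only $\theta_i>0$ varies, multiplying all leaves by $1-e^{-\theta_i}$ preserves the state. It places the leaves in the span of at most $n+2$ exponentials, with exponents in $[-1,0]$. The proof of Proposition 10 then gives $N=n^{O(1)}$. By bisecting each coefficient, $O(d\log(dn/\beta))$ queries yield an exactly optimal group policy for all but a proportion $\beta$ of the profiles.*

## 5 Conclusion

We have shown that an unknown coefficient of risk aversion in a fixed bounded range leaves only polynomially many candidate policies in a decision tree, although every convex relaxation of the model may leave exponentially many. An exactly optimal policy can then be identified with $\Theta(\log n)$ standard gambles in the worst case. The underlying bound applies to any shallow formula of maxima and linear combinations with univariate analytic inputs.

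The exponents produced by the proof are large, and we have not tried to optimize them. Exactness also presupposes that the DM belongs to the stated family and answers gambles with arbitrary probabilities correctly. Two questions are not settled here: whether the factor $\mu$ can be removed on unbounded ranges with arbitrary real outcomes, and whether the exceptional set of Proposition 12 can be avoided for a fixed number of nonlinear parameters.

## References

[Basu *et al.*, 2006] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. 2nd Ed. Springer, 2006.

[Benabbou and Perny, 2017] N. Benabbou and P. Perny. Adaptive elicitation of preferences under uncertainty in sequential decision making problems. In *IJCAI*, 2017.

[Brent, 1974] R. P. Brent. The parallel evaluation of general arithmetic expressions. *Journal of the ACM*, 21(2), 1974.

[Chajewska *et al.*, 2000] U. Chajewska, D. Koller, and R. Parr. Making rational decisions using adaptive utility elicitation. In *AAAI/IAAI*, 2000.

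[Correa *et al.*, 2017] J. Correa, T. Harks, V. Kreuzen, and J. Matuschke. Fare evasion in transit networks. *Operations Research*, 65(1), 2017.

[Eppstein, 2018] D. Eppstein. The parametric closure problem. *ACM Transactions on Algorithms*, 14(1), 2018.

[Gajjar and Radhakrishnan, 2019] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In *FOCS*, 2019.

[Koiran *et al.*, 2015] P. Koiran, N. Portier, and S. Tavenas. A Wronskian approach to the real τ-conjecture. *Journal of Symbolic Computation*, 68, 2015.

[Marthe *et al.*, 2025] A. Marthe, S. Bounan, A. Garivier, and C. Vernade. Efficient risk-sensitive planning via entropic risk measures. arXiv:2502.20423, 2025.

[Pólya, 1922] G. Pólya. On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Transactions of the AMS*, 24, 1922.

[Pratt, 1964] J. W. Pratt. Risk aversion in the small and in the large. *Econometrica*, 32, 1964.

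[Roytwarf and Yomdin, 1997] N. Roytwarf and Y. Yomdin. Bernstein classes. *Annales de l'Institut Fourier*, 47(3), 1997.

[Saldanha *et al.*, 2021] N. C. Saldanha, B. Shapiro, and M. Shapiro. Finiteness of rank for Grassmann convexity. arXiv:2110.07389, 2021.

[Titchmarsh, 1986] E. C. Titchmarsh. *The Theory of the Riemann Zeta-Function*. 2nd Ed. Oxford University Press, 1986.

[Voorhoeve and van der Poorten, 1975] M. Voorhoeve and A. J. van der Poorten. Wronskian determinants and the zeros of certain functions. *Indagationes Mathematicae*, 37, 1975.

[Wang and Boutilier, 2003] T. Wang and C. Boutilier. Incremental utility elicitation with the minimax regret decision criterion. In *IJCAI*, 2003.
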